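# When Finite-Dimensional Feedback Suffices for Risk-Aware Fixed-Time Stabilization under White Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear plant observed in white noise is to be brought to a sufficiently large ball by a deadline, with a prescribed probability, from any initial state. Observer-based controllers for this task are finite-dimensional, meaning that they are Itô equations with locally bounded coefficients driven by the measurement. This paper determines when such a controller exists. Suppose that the plant has unconstrained inputs and bounded noise coefficients, is homogeneous at infinity of degree $\kappa>0$ relative to its output, has a homogeneous noise-free stabilizer, and is open-loop unstable in the sense of Chetaev. Then a finite-dimensional solution exists if and only if $\kappa\le1$. In that range, the noise-free stabilizer works once one filter state per output is placed in front of it. For $\kappa>1$, every finite-dimensional controller lets some initial states blow up before the deadline with probability arbitrarily close to one. For $1<\kappa<2$, an infinite bank of moving averages nevertheless solves the problem. A matching classification is proved for strict-feedback plants. It yields a three-state polynomial plant that can be stabilized from its noisy output, but not by any finite-dimensional controller.

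## I. Introduction

A controller that must meet a deadline can act only on what its sensors report. Fixed-time stability [2] expresses such a deadline as a bound on the settling time that holds for all initial states. For stochastic plants, [3] bounds the expected settling time under state feedback, and [4] gives prescribed-time output feedback for strict-feedback plants whose output carries no additive white noise.

Black, Fainekos, Hoxha and Panagou [1] posed a more demanding problem. The plant is a general nonlinear diffusion, its output is corrupted by white noise, and the deadline must be met with a prescribed probability. Their controllers feed back the estimate of a Kalman–Bucy-type observer. Their guarantees assume that the estimation error starts small and, with high probability, stays below a known bound for all time. This leaves open whether a suitable observer-based controller exists at all. The survival of deadline guarantees once observers are included is also a recurring concern of the recent survey [5].

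Without noise, much is known. Homogeneous observers give finite-dimensional fixed-time output feedback for large classes of superlinear plants [6], and finite escapes that leave the output bounded can rule out output feedback [7]. With noise, limitations such as those in [9], [10] concern linear plants and apply to all controllers alike. It is also classical that the optimal nonlinear filter may have no finite-dimensional realization [8]. That result concerns exact conditional statistics, so one could still hope that a suboptimal finite-dimensional observer is always enough for stabilization.

This paper shows that it is not, and locates the boundary. Its contributions are as follows.

1. **A separation principle** (Theorem 1). Any noise-free design with a robust fixed-time Lyapunov function of degree $\kappa\le1$ (Definition 3) works under white measurement noise after one state per output is added. No structure of the plant and no bound on an estimation error is assumed.
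2. **An obstruction to all finite-dimensional controllers** (Theorem 2). If, despite bounded inputs, the plant can escape while the integral of its output stays small, then no Itô controller with locally bounded coefficients attains a positive success probability uniformly in the initial state.
3. **An exact threshold and a strict gap** (Theorems 3 and 4). For the homogeneous plants described in the abstract, finite-dimensional controllers succeed exactly when $\kappa\le1$. An infinite filter bank succeeds for all $\kappa<2$.
4. **Strict-feedback plants** (Theorem 5 and Proposition 1). The plants whose $i$th equation grows at most like $\sum_{j\le i}|x_j|^{p_{ij}}$ all admit finite-dimensional solutions if and only if every $p_{ij}\le(i+1)/j$. For monomial plants with $\kappa<2$ and constant nondegenerate noise, the bank attains the optimal risk up to constants in the exponent.

Several ingredients are adapted from earlier work. The filter in Theorem 1 is of the funnel type [11], and it acts on the integrated measurement, as filtering differentiators do [12]. Its Lyapunov function resembles those of the recursive observer design in [6]. The obstruction is an integrated, stochastic relative of that in [7]. The bank is related to adaptive window selection [13], [14], and Proposition 1 uses Le Cam's two-point method.

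## II. Preliminaries and Problem Formulation

The Euclidean and Frobenius norms are written $|\cdot|$, the $j$th unit vector is $\mathbf e_j$, and $\lfloor s\rceil^p=|s|^p\operatorname{sgn}s$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on the initial state, on time, or on the radius $R$.

### A. Mathematical Preliminaries

The plant is
$$dx_t=f(x_t,u_t)\,dt+\sigma_x(x_t)\,dw_t,\qquad dy_t=h(x_t)\,dt+\sigma_y(x_t)\,dv_t,\qquad y_0=0, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. Here $w\in\mathbb R^n$ and $v\in\mathbb R^{n_y}$ are independent Wiener processes for a filtration $(\mathcal F_t)$. Throughout, $f,\sigma_x,\sigma_y$ are locally Lipschitz, $h$ is $C^2$, and $\sigma_y$ is bounded.

**Definition 1.** A *causal controller* is a progressively measurable functional $u_t=\Pi(t,y)$. A *finite-dimensional controller* has the form
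$$d\xi_t=a(t,\xi_t)\,dt+b(t,\xi_t)\,dy_t,\qquad u_t=\pi(t,\xi_t), \tag{2}$$
where $\xi$ lies in an open subset $O$ of a Euclidean space, and $a,b,\pi$ are Borel and bounded on compact subsets of $[0,\infty)\times O$.

The lifetime of the closed loop is denoted by $\zeta$. For (2), it is the time by which $(x,\xi)$ has exited every compact subset of $\mathbb R^n\times O$. The negative results below hold for every weak solution, so they need no uniqueness.

The class (2) allows any dimension, time dependence, discontinuities, and gains that blow up at $\partial O$. It contains feedback through an extended Kalman–Bucy filter, with the covariance included in $\xi$. The right side of (2) is affine in $dy$ because, under white noise, $dy/dt$ does not exist.

Two standard facts [16] are used repeatedly. The second is the Cauchy–Schwarz inequality applied to a Girsanov density.

**Lemma 1.** (i) A continuous real local martingale with $M_0=0$ and $\langle M\rangle_\infty\le K$ satisfies $\mathbb P\{\sup|M|\ge r\}\le2e^{-r^2/(2K)}$.

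(ii) Suppose that $\mathbb P'$ is obtained from $\mathbb P$ on $\mathcal F_\tau$ by a Girsanov change of drift $\theta$ with $\int_0^\tau|\theta|^2dt\le K$. Then $\mathbb P'(E)^2\le e^K\,\mathbb P(E)$ for all $E\in\mathcal F_\tau$.

The next lemma says that nondegenerate process noise can move the plant anywhere before a finite-dimensional controller reacts.

**Lemma 2 (Steering).** Let $\sigma_x$ be everywhere invertible. Fix a controller (2), a compact $K\subset\mathbb R^n\times O$, a nonempty open $G\subset\mathbb R^n$, and $T,r>0$. There are $0<\Delta\le\min\{1,T\}$ and $c>0$, depending on these data, such that every solution starting in $K$ satisfies
$$\mathbb P\Big\{\zeta>\Delta,\ x_\Delta\in G,\ \sup_{t\le\Delta}|\xi_t-\xi_0|\le r\ \Big|\ \mathcal F_0\Big\}\ge c.$$

*Proof.* See Appendix I. ∎

### B. Problem Formulation

**Definition 2.** Fix a controller that, including its initial state, does not depend on $x_0$. A set $S_g$ is *fixed-time attractive with probability $p_g$* ($p_g$-FxTA) with deadline $T$ if
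$$\mathbb P\{\zeta>T\text{ and }x_t\in S_g\text{ for some }t\le T\}\ge p_g\qquad\text{for all }x_0\in\mathbb R^n .$$

This is the attractivity requirement of [1], with existence of the solution up to the deadline made explicit. That paper also asks for stability in probability on $[0,\infty)$. Proposition 1 shows that persistent noise can make this unattainable for every controller. It is replaced here by bounds on the probability of leaving a ball during a unit time window.

**Problem 1.** Find a controller such that $\zeta=\infty$ almost surely for every $x_0$, and such that for all $T>0$ and $p_g<1$ some ball is $p_g$-FxTA with deadline $T$. Determine when the controller can be chosen finite-dimensional.

## III. Risk-Aware Fixed-Time Stabilization from Noisy Outputs

The starting point is a locally Lipschitz controller
$$\dot\chi=\alpha(\chi,\eta),\qquad u=\beta(\chi,\eta), \tag{3}$$
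designed for the exact measurement $\eta=h(x)$. It may be static. Let $X=(x,\chi)$, and let $\mathcal L^e$ be the generator of $X$ when $\eta=h(x)+e$.

**Definition 3.** A $C^2$ function $V(X)\ge1$ with compact sublevel sets is a *measurement-robust fixed-time Lyapunov function* (MR-FxT-LF) of degree $\kappa>0$ if there are $m\ge4$ and $\gamma,c_0,C_0>0$ such that, with $N=V^{1/m}$ and for all $X,e$,
$$\mathcal L^eV\le-c_0N^{m+\kappa}+C_0(1+|e|)^{m+\kappa}, \tag{4a}$$
$$|h|\le C_0N,\qquad|\mathcal L^eh|\le C_0(N+|e|)^{1+\kappa}, \tag{4b}$$
$$|\partial_xV\,\sigma_x|^2\le C_0N^{2m+\kappa-\gamma},\qquad|\partial_xh\,\sigma_x|^2\le C_0N^{2+\kappa-\gamma}. \tag{4c}$$

Thus $N$ measures the state in units of the output, and at size $N$ the loop evolves on the time scale $N^{-\kappa}$. Condition (4a) is a fixed-time input-to-state stability inequality. Condition (4c) says that the process noise is of lower order.

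### A. A Finite-Dimensional Separation Principle

Let $\varphi(s)=s/(1-s^2)^2$ on $(-1,1)$. Generate $\eta$ componentwise by
$$dz_l=dy_l-\eta_l\,dt,\qquad\eta_l=\varphi(z_l/\varepsilon),\qquad z_l\in(-\varepsilon,\varepsilon). \tag{5}$$
Together, (3) and (5) form a time-invariant controller of the form (2).

**Theorem 1.** Suppose that (1), (3) has an MR-FxT-LF of degree $\kappa\le1$, and let $\varepsilon>0$ be small enough. Then (3), (5) solves Problem 1. For every initial state and all $t,R>0$,
$$\mathbb P\Big\{\sup_{t\le s\le t+1}N(X_s)\ge R\Big\}\le C\,(1+t^{-m/\kappa})\,R^{-m}. \tag{6}$$
If $\sigma_x$ is everywhere invertible, then every set $S_g$ with nonempty interior is $p_g$-FxTA for every $p_g<1$, with deadline $C_{S_g}\big(1+\log\frac1{1-p_g}\big)$.

*Proof.* Put $q=m+\kappa$, $\psi(s)=\lfloor s\rceil^{q-1}$ and $g=(\varphi^{-1})'$. Since $\varphi'(s)=(1+3s^2)/(1-s^2)^3$, the function $g(s)$ is comparable to $(1+|s|)^{-3/2}$. Also $\int_{\mathbb R}g=2$. For scalars $z\in(-\varepsilon,\varepsilon)$ and $H\in\mathbb R$, write $\eta=\varphi(z/\varepsilon)$ and $e=\eta-H$, and define
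$$W(z,H)=\varepsilon\int_H^{\eta}\psi(s-H)\,g(s)\,ds\ \ge0 .$$
This function is $C^2$. With constants independent of $\varepsilon$,
$$\partial_zW=\psi(e),\qquad|\partial_z^2W|\le C\varepsilon^{-1}|e|^{q-2}(1+|\eta|)^{3/2},$$
$$W\le2\varepsilon|e|^{q-1},\qquad|\partial_HW|\le C\varepsilon|e|^{q-2},\qquad|\partial_H^2W|\le C\varepsilon|e|^{q-3}.$$
The second line uses $\int g=2$ and $\psi(0)=\psi'(0)=0$.

Now let $e=\eta-h(x)$ be the vector error, put $Z=N+|e|\ge1$, and let $\mathcal L$ be the generator of $(X,z)$. Then $dz=-e\,dt+\sigma_y\,dv$. The processes $z$ and $h(x)$ have no cross variation, and $1+|\eta|\le CZ$. By (4b) and (4c),
$$\mathcal L\sum_lW(z_l,h_l(x))\le-\sum_l|e_l|^q+C\varepsilon Z^{q+\kappa-1}+C\varepsilon^{-1}Z^{q-1/2}.$$
Because $\kappa\le1$, the middle term is at most $C\varepsilon Z^q$.

Set $U=V+K\sum_lW(z_l,h_l(x))$. First choose $K$ so large that, for some $c_1>0$,
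$$-c_0N^q+C_0(1+|e|)^q-K\sum_l|e_l|^q\le-3c_1Z^q+C.$$
Then choose $\varepsilon$ so small that the middle term contributes at most $c_1Z^q$. The last term is of lower order, so $\mathcal LU\le-c_1Z^q+C$. Since $q-1\le m$, we have $U\le CZ^m$. Therefore
$$\mathcal LU\le-c\,U^{1+\kappa/m}+C. \tag{7}$$

As $|\eta|\to\infty$, $W\to\infty$ uniformly for bounded $H$. Hence the sublevel sets of $U$ are compact in the open state space, and (7) gives $\zeta=\infty$ almost surely.

By localization, Fatou's lemma and Jensen's inequality,
$$\mathbb EU_t-\mathbb EU_s\le\int_s^t\big(C-c\,(\mathbb EU_r)^{1+\kappa/m}\big)\,dr,\qquad s<t .$$
For large $C_1$, the function $C_1(1+t^{-m/\kappa})$ is a supersolution of the corresponding differential equation and is infinite at $t=0$. By comparison, it bounds $\mathbb EU_t$ for every initial state. The process $U_s+C(t+1-s)$ is a nonnegative supermartingale on $[t,t+1]$, and $U\ge N^m$. The maximal inequality gives (6).

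For the last assertion, the moment bound and the Markov property give $\mathbb P\{U_{t+1}\le4C_1\mid\mathcal F_t\}\ge1/2$. Apply Lemma 2 to the compact set $\{U\le4C_1\}$ and the interior of $S_g$. Conditionally on $\mathcal F_t$, the state visits $S_g$ during $[t,t+2]$ with probability at least $c/2$. The probability of no visit by time $2j$ is therefore at most $(1-c/2)^j$. ∎

### B. Silent Escapes

A controller (2) responds to the time integral of the output. The following property says that the plant can escape before this integral has moved.

**Definition 4.** The plant has a *silent escape* if, for all $M,\epsilon>0$, there is a nonempty open set $G\subset\mathbb R^n$ with the following property. For every $\mathcal F_0$-measurable $x_0\in G$ and every progressively measurable input with $|u|\le M$, the explosion time $\zeta_x$ of the plant satisfies
$$\mathbb P\Big\{\int_0^{\zeta_x}\big(1+|h(x_t)|\big)\,dt\le\epsilon\Big\}\ge1-\epsilon .$$

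**Theorem 2.** Suppose that the plant has a silent escape, and consider any finite-dimensional controller.

(i) For every $T>0$, $\inf_{x_0}\mathbb P\{\zeta>T\}=0$. Hence no set is $p_g$-FxTA, for any $p_g>0$ and any deadline $T>0$.

(ii) If $\sigma_x$ is everywhere invertible, then for every $(x_0,\xi_0)$ and every $T>0$ the plant state blows up by time $T$ with positive probability.

(iii) If, in addition, the controller is time-invariant, then almost surely either $\zeta<\infty$ or $(x_t,\xi_t)$ eventually leaves every compact subset of $\mathbb R^n\times O$ for good.

*Proof.* We first show that, for every compact $K'\subset O$ and all $\delta,T>0$, there is a nonempty open $G$ such that, for each $t_0\in[0,1]$,
$$\mathbb P\{x\text{ blows up by }t_0+T\mid\mathcal F_{t_0}\}\ge1-\delta\quad\text{on }\{\zeta>t_0,\ x_{t_0}\in G,\ \xi_{t_0}\in K'\}. \tag{8}$$

Choose $r>0$ so that the closed $r$-neighborhood of $K'$ lies in $O$. Let $M$ bound $|\sigma_y|$, and also $|a|,|b|,|\pi|$ on this neighborhood for $t\le2$. Take $G$ from Definition 4 with $\epsilon\le\min\{1,T,r/(2M)\}$. Condition on any $\mathcal F_{t_0}$-measurable subset of the event in (8) that has positive probability.

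Let $\vartheta$ be the first time after $t_0$ at which $|\xi-\xi_{t_0}|=r$. Apply Definition 4 to the input that equals $u$ before $\vartheta\wedge\zeta$ and vanishes afterwards. The resulting trajectory agrees with $x$ before $\vartheta\wedge\zeta$. So, with probability at least $1-\epsilon$,
$$\int_{t_0}^{\vartheta\wedge\zeta}\big(1+|h(x_t)|\big)\,dt\le\epsilon .$$
On this event $\vartheta\wedge\zeta\le t_0+\epsilon$, and the drift $a+bh$ moves $\xi$ by at most $M\epsilon\le r/2$. For $\vartheta<\zeta$ to occur, the martingale $\int b\sigma_y\,dv$ must therefore move by $r/2$ within time $\epsilon$. This has probability at most $4M^4\epsilon/r^2$. Otherwise $\zeta\le t_0+\epsilon$ while $\xi$ stays in a compact set, so $x$ blows up. Taking $\epsilon$ small proves (8).

Part (i) is (8) with $t_0=0$ and $K'=\{\xi_0\}$.

For (ii), let $K\subset\mathbb R^n\times O$ be compact, and let $K'\subset O$ be a compact neighborhood of its projection. Take $G$ from (8) with $\delta=1/2$ and horizon $T/2$. By Lemma 2, the closed loop lies in $G\times K'$ at some fixed time $\Delta\le\min\{1,T/2\}$, with probability bounded below. Hence blow-up by time $T$ has probability at least some $c_K>0$, uniformly over initial states in $K$.

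For (iii), take $T=1$. By time invariance, the bound $c_K$ holds conditionally at every stopping time at which the closed loop is in $K$. The probability of $j+1$ visits to $K$, separated by at least one time unit, is thus at most $(1-c_K)^j$. Exhausting $\mathbb R^n\times O$ by countably many compact sets completes the proof. ∎

**Remark 1.** Parts (ii) and (iii) hold for every $\xi_0$, so they persist when an observer is initialized at the true state. The proof of (i) and (ii) uses only that the coefficients are bounded while $(t,\xi)$ stays in a compact set. Subject to that condition, they may depend on the whole past of $\xi$, which covers delays and periodic sampling. The measurement noise matters in Theorem 2 only through the form (2) that it imposes on the controller.

### C. An Infinite Filter Bank

The next filter avoids Theorem 2 by running arbitrarily large gains at all times. Each gain is hidden behind a dead zone that noise alone rarely crosses.

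Set $y_t=0$ for $t\le0$, and define componentwise
$$\eta_t=\sum_{k\ge0}\Lambda_k(\bar y^k_t),\qquad\bar y_t^k=\frac{y_t-y_{t-s_k}}{s_k},\qquad s_k=\varepsilon\,2^{-\kappa k}, \tag{9}$$
where
$$\Lambda_k(s)=\operatorname{sgn}(s)\big(\min\{|s|,2^{k+1}\}-2^k\big)^+.$$
The part of the output between amplitudes $2^k$ and $2^{k+1}$ is thus read from a window of length $s_k$.

**Lemma 3 (Layers).** Let $k_0\ge0$ be an integer, $E\ge0$ and $0<\mu\le1/2$. If real numbers $H,a_0,a_1,\dots$ satisfy $|a_k-H|\le E+\mu2^k$ for all $k\ge k_0$, then
$$\Big|\sum_{k\ge0}\Lambda_k(a_k)-H\Big|\le2^{k_0+1}+2E+2\mu|H| .$$

*Proof.* See Appendix II. ∎

**Theorem 3.** Suppose that (1), (3) has an MR-FxT-LF of degree $\kappa<2$. Decrease $\gamma$ if necessary so that $\gamma\le2-\kappa$, and let $\varepsilon>0$ be small enough. Then the closed loop (1), (3), (9) has a unique solution, and this causal controller solves Problem 1. For every initial state, every $t>0$ and every $R\ge C(1+t^{-1/\kappa})$,
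$$\mathbb P\Big\{\sup_{t\le s\le t+1}N(X_s)\ge R\Big\}\le Ce^{-cR^\gamma}. \tag{10}$$

*Proof.* **Step 1: noise and well-posedness.** Write $\bar y_t^k$ as the average of $h(x)$ over $[t-s_k,t]$, with $h=0$ at negative times, plus a noise term $n_t^k$. Thus $s_kn_t^k$ is an increment of $\int\sigma_y\,dv$, which we stop at the lifetime.

Let $I$ be an interval of length at most one. The windows ending in $I$ are each contained in one of $O(1/s_k)$ intervals of length $2s_k$. Since $\sigma_y$ is bounded, Lemma 1(i) gives, for every $\mu>0$,
$$\mathbb P\Big\{\sup_{t\in I}|n_t^k|>\mu2^k\Big\}\le C\varepsilon^{-1}2^{\kappa k}\exp\big(-c\mu^2\varepsilon\,2^{(2-\kappa)k}\big). \tag{11}$$
This is summable in $k$ because $\kappa<2$.

Truncating (9) to $k\le K$ gives a delay equation with locally Lipschitz coefficients, which has a unique maximal solution. Let $\vartheta_K$ be the first time at which an omitted term is nonzero along this solution. Up to $\vartheta_K$, it agrees with every longer truncation and with any solution of the full equation.

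As long as $N$ has stayed below $R$, we have $|\bar y^k|\le C_0R+|n^k|$. By (11), the probability that $\vartheta_K$ precedes both a fixed time and the exit from $\{N<R\}$ tends to zero as $K\to\infty$. The truncations therefore patch into a unique solution, whose lifetime is finite only if $N$ becomes unbounded.

**Step 2: one contraction step.** Put $A=\max\{8,4^{m+\kappa+1}/c_0\}$ and $\Theta=AR^{-\kappa}$. We claim that, for all large $R$ and all $t_0\ge0$, the following implication holds outside an event of probability at most $Ce^{-cR^\gamma}$.

> If $\zeta>t_0$ and $N\le R$ on $[(t_0-R^{-\kappa})^+,t_0]$, then $\zeta>t_0+\Theta$, $N\le2R$ on $[t_0,t_0+\Theta]$, and $N\le R/2$ on $[t_0+\Theta/2,t_0+\Theta]$.

Write $\varepsilon=\mu^{1+\kappa}$, where $\mu\le1/2$ is fixed below. Take $R$ so large that $\mu R\ge1$ and $\Theta\le1$. Choose $k_0$ with $\mu R\le2^{k_0}<2\mu R$. Every window with $k\ge k_0$ then has length at most $\Delta=\mu R^{-\kappa}$.

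Let $\tau$ be the first time after $t_0$ at which $N\ge2R$, capped at $t_0+\Theta$. Discard the following three events:

- $|n_t^k|>\mu2^k$ for some $k\ge k_0$ and some $t\in[t_0,t_0+\Theta]$;
- the martingale part of $h(x)$, started at $t_0$, exceeds $\mu R$ in norm by time $\tau$;
- the martingale part of $V$, started at $t_0$, exceeds $\mu R^m$ in absolute value by time $\tau$.

By (4c), the two martingales have quadratic variation at most $CR^{2-\gamma}$ and $CR^{2m-\gamma}$. Lemma 1(i) and (11) bound the total discarded probability by $Ce^{-cR^\gamma}$.

Below, $C'$ denotes constants independent of $\mu$ and $R$. On $[t_0,\tau]$, Lemma 3 with $E=4C_0R$ shows that $e=\eta-h(x)$ satisfies $|e|\le C'R$. Hence $|\mathcal L^eh|\le C'R^{1+\kappa}$ there.

It follows that $h(x)$ oscillates by at most $C'R^{1+\kappa}\Delta+2\mu R\le C'\mu R$ over any subinterval of $[t_0,\tau]$ of length at most $\Delta$. A second use of Lemma 3 gives $|e|\le C'\mu R$ on $[t_0+\Delta,\tau]$. Consequently,
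$$\int_{t_0}^\tau(1+|e|)^{m+\kappa}dt\le C'R^{m+\kappa}\Delta+C'(\mu R)^{m+\kappa}\Theta\le C'\mu R^m .$$
For small enough $\mu$, (4a) now yields
$$V_t\le V_s-c_0\int_s^tN^{m+\kappa}dr+(R/4)^m,\qquad t_0\le s\le t\le\tau. \tag{12}$$

With $s=t_0$, this gives $V<(2R)^m$, so $\tau=t_0+\Theta$. It also gives $c_0\int_{t_0}^{\tau}N^{m+\kappa}dr\le2R^m$. By the choice of $A$, there is then a time $s\le t_0+\Theta/2$ at which $N\le R/4$. Applying (12) from $s$ gives $V_t\le2(R/4)^m\le(R/2)^m$ for $t\in[s,\tau]$. This proves the claim.

**Step 3: descent from infinity.** Since $A\ge8$ and $\kappa<2$, the conclusion of a step at level $R$ supplies the hypothesis for a next step at either level $R$ or level $R/2$.

Let $R_j=2^jR$, and suppose that $t\ge\sum_{j\ge0}AR_j^{-\kappa}=CR^{-\kappa}$. Take $J\ge1$ with $R_J\ge N(X_0)$. Perform steps at level $R_J$, followed by one step at each of $R_{J-1},\dots,R_1$. Use as many steps at level $R_J$ as possible, subject to finishing by time $t$. The descent then ends in $[t-1,t]$, and at most $CR^\kappa$ further steps at level $R$ reach time $t+1$. Hence
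$$\mathbb P\Big\{\zeta\le t+1\text{ or }\sup_{[t,t+1]}N>2R\Big\}\le C\Big(tR_J^\kappa e^{-cR_J^\gamma}+\sum_{j\ge1}e^{-cR_j^\gamma}+R^\kappa e^{-cR^\gamma}\Big).$$
Letting $J\to\infty$ and adjusting constants gives (10). Letting $R\to\infty$ afterwards gives $\zeta=\infty$ almost surely. ∎

### D. The Exact Threshold for Homogeneous Plants

Assign positive weights to the coordinates of $x$, $u$ and $\chi$, and weight one to each coordinate of $\eta$ and $e$. Write $r_i$ for the weight of the $i$th coordinate, and $\|X\|=\sum_i|X_i|^{1/r_i}$.

A function is *homogeneous of degree $d$* if it is multiplied by $\lambda^d$ when each coordinate is multiplied by $\lambda^{r_i}$, for all $\lambda>0$. A vector field has degree $\kappa$ if its $i$th component has degree $r_i+\kappa$.

**Assumption 1.**

(a) There is a continuous $f^\infty(x,u)$, homogeneous of degree $\kappa>0$, with $f_i-f_i^\infty=o(\|(x,u)\|^{r_i+\kappa})$ at infinity. The output $h$ has degree one, and $\sigma_x$ is bounded.

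(b) Some continuous controller (3), with $\eta=h(x)$, makes the origin of its closed loop with $\dot x=f^\infty(x,u)$ asymptotically stable. Here $\alpha$ has degree $\kappa$, and the degrees of the components of $\beta$ are the weights of $u$.

(c) There is a Chetaev function $\Gamma$ for the uncontrolled plant. That is, $\Gamma$ has degree one, is $C^2$ off the origin, is positive somewhere, and satisfies $\partial\Gamma(x)f^\infty(x,0)>0$ whenever $x\ne0$ and $\Gamma(x)\ge0$.

**Theorem 4.** Under Assumption 1, Problem 1 has a finite-dimensional solution if and only if $\kappa\le1$. If $\kappa>1$, the plant has a silent escape, so Theorem 2 applies. If $1<\kappa<2$, Problem 1 has a causal solution.

*Proof.* We first construct an MR-FxT-LF of degree $\kappa$ from (a) and (b). If $\alpha,\beta$ are not locally Lipschitz, replace them by smooth functions within uniform distance one. The drift of $X$ then has components
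$$F_i^\infty(X,e)+o\big(\|(X,e)\|^{r_i+\kappa}\big),$$
where $F^\infty$ is continuous and of degree $\kappa$, and $F^\infty(\cdot,0)$ is asymptotically stable.

Rosier's theorem [15] states that a continuous, homogeneous, asymptotically stable vector field has, for every $m>2\max_ir_i$, a positive definite $C^2$ Lyapunov function of degree $m$ with negative definite derivative. Take such a function $V_0$ for $F^\infty(\cdot,0)$, with $m\ge4$. Compactness of the sphere $\|(X,e)\|=1$ gives
$$\partial V_0\,F^\infty(X,e)\le-c\|(X,e)\|^{m+\kappa}+C|e|^{m+\kappa}. \tag{13}$$
Put $V=1+V_0$, so that $N$ is comparable to $1+\|X\|$. The remaining drift and the Itô term are of lower order, which gives (4a).

The first and second derivatives of $h$ are continuous and homogeneous, so those of negative degree vanish. The others are bounded by $CN^{1-r_i}$ and $CN^{1-r_i-r_l}$, respectively. This gives (4b). Condition (4c) holds with $\gamma=\kappa$, since $\sigma_x$ is bounded. Theorems 1 and 3 now give the positive assertions.

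Next let $\kappa>1$, fix $M$, and let $\mathcal A$ be the generator of the plant for an input with $|u|\le M$. By (a), (c) and compactness,
$$\mathcal A\Gamma\ge c\|x\|^{1+\kappa}$$
whenever $\Gamma\ge0$ and $\|x\|$ is large. For large $\|x\|$ we also have $|\partial\Gamma\,\sigma_x|^2\le C\|x\|^2$, $\Gamma\le C\|x\|$ and $|h|\le C\|x\|$. Since $1+\kappa>2$, there is $\Gamma_0\ge1$ such that, on $\{\Gamma\ge\Gamma_0\}$,
$$\mathcal A\,\Gamma^{1-\kappa}=-(\kappa-1)\Gamma^{-\kappa}\Big(\mathcal A\Gamma-\frac{\kappa|\partial\Gamma\,\sigma_x|^2}{2\Gamma}\Big)\le-c\,(1+|h|).$$

Start in the nonempty open set $G=\{\Gamma>\Gamma_1\}$, where $\Gamma_1>\Gamma_0$. Let $\tau$ be the time at which $\Gamma$ falls to $\Gamma_0$. Localization and Itô's formula give
$$\mathbb P\{\tau<\zeta_x\}\le(\Gamma_0/\Gamma_1)^{\kappa-1},\qquad\mathbb E\int_0^{\tau\wedge\zeta_x}(1+|h|)\,dt\le C\,\Gamma_1^{1-\kappa}.$$
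Both bounds tend to zero as $\Gamma_1\to\infty$. By Markov's inequality, the plant has a silent escape. ∎

## IV. Analytical Case Studies

### A. Fully Actuated Plants

Consider $dx=(f(x)+u)\,dt+\sigma_x\,dw$ and $dy=x\,dt+\sigma_y\,dv$, with $\sigma_x$ bounded.

If $|f(x)|\le C(1+|x|)^2$, take $u=-K|\eta|\eta$ and $V=(1+|x|^2)^2$. The elementary bound
$$|x+e|\;x\cdot(x+e)\ge c|x|^3-C|x||e|^2$$
and Young's inequality show that $V$ is an MR-FxT-LF of degree one for large $K$. By Theorem 1, a controller with $n$ states solves Problem 1 for every drift of at most quadratic growth.

Quadratic growth is the limit. For $f(x)=|x|^{p-1}x$ with $p>1$, Assumption 1 holds with $\kappa=p-1$, $u=-2|\eta|^{p-1}\eta$ and $\Gamma=|x|$. A finite-dimensional solution therefore exists if and only if $p\le2$.

### B. Strict-Feedback Plants

Consider
$$dx_i=\big(x_{i+1}+f_i(x)\big)dt+(\sigma_x\,dw)_i,\qquad x_{n+1}=u,\qquad dy=x_1\,dt+\sigma_y\,dv, \tag{14}$$
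where $\sigma_x$ is bounded and $|f_i(x)|\le C\big(1+\sum_{j\le i}|x_j|^{p_{ij}}\big)$ for given exponents $p_{ij}\ge0$. Define
$$P_{ij}(\kappa)=\frac{1+i\kappa}{1+(j-1)\kappa},\qquad\text{so that}\qquad P_{ij}(1)=\frac{i+1}{j}.$$

For $j\le i\le n$ and $p>1$, the *monomial plant* $(i,j,p)$ is (14) with constant $\sigma_x$, with $f_i=\lfloor x_j\rceil^p$, and with all other nonlinearities zero. Put $\omega=(i-j+1)/(p-1)$.

**Lemma 4 (Diverging trajectories).** Let $x,x'$ solve the monomial plant on $[0,\tau)$ with the same input and the same noise. Suppose that $x_0'=x_0+D\mathbf e_j$ and that $x'$ receives the extra drift $B\mathbf e_j$, where $D,B\ge0$. Then $d=x'-x$ has nonnegative components, and
$$D+Bt\le d_j(t)\le C(\tau-t)^{-\omega},\qquad0\le t<\tau,$$
with $C$ depending only on $i,j,p$.

*Proof.* See Appendix III. ∎

**Theorem 5.**

(i) If $\kappa<2$ and $p_{ij}\le P_{ij}(\kappa)$ for all $j\le i$, then (14) admits a controller (3) with an MR-FxT-LF of degree $\kappa$ and $\gamma=2-\kappa$.

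(ii) If $p>(i+1)/j$, then the monomial plant $(i,j,p)$ has a silent escape.

Consequently, all plants (14) with given exponents admit finite-dimensional solutions of Problem 1 if and only if $p_{ij}\le(i+1)/j$ for all $j\le i$.

*Proof.* (i) Use the weights $r_i=1+(i-1)\kappa$. For every $\kappa>0$, the pure integrator chain with output $x_1$ is globally asymptotically stabilized by a continuous observer-based controller $(\alpha,\beta)$ that is homogeneous of degree $\kappa$ for these weights [6, Secs. 3–5]. The proof of Theorem 4 supplies $V_0$ and (13) for this chain.

For $L\ge1$, put $\bar x_i=x_i/L^{i-1}$ and apply $\dot\chi=L\alpha$, $u=L^n\beta$, smoothed as before. Up to lower-order terms, the drift of $X=(\bar x,\chi)$ is $LF^\infty$ plus the perturbations $f_i/L^{i-1}$. Since $P_{ij}(\kappa)=(r_i+\kappa)/r_j$ and $(j-1)P_{ij}(\kappa)<i$, there is $\delta>0$ such that
$$|f_i|/L^{i-1}\le CL^{1-\delta}(1+\|X\|)^{r_i+\kappa}.$$
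For large $L$, the negative term in $L$ times (13) absorbs these perturbations, which gives (4a). Condition (4b) is immediate from $h=\bar x_1$. Condition (4c) holds with $\gamma=2-\kappa$ because all weights are at least one.

(ii) The condition $p>(i+1)/j$ is equivalent to $\omega<j$. Let $G$ be the open unit ball around $D\mathbf e_j$. Given a trajectory $x'$ starting in $G$, let $x$ start from $x_0'-D\mathbf e_j$ with the same input and noise. There is $t_*>0$, depending on $M$ and $\epsilon$ but not on $D$, such that $|x|\le2$ on $[0,t_*]$ with probability at least $1-\epsilon$.

On this event, apply Lemma 4 with $B=0$ and $\tau=\min\{\zeta_{x'},t_*\}$. It gives $\tau\le(C/D)^{1/\omega}$, so $\tau=\zeta_{x'}$ for large $D$. Moreover, $d_1$ is the $(j-1)$-fold integral of $d_j$ with zero initial data. Hence
$$\int_0^\tau\big(1+|x_1'|\big)dt\le3\tau+\int_0^\tau\frac{(\tau-t)^{j-1}}{(j-1)!}\,d_j(t)\,dt\le3\tau+C\tau^{j-\omega}.$$
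This is below $\epsilon$ for large $D$.

The final assertion follows from (i) with $\kappa=1$, from (ii), and from Theorems 1 and 2. ∎

For example, the Duffing-type plant $\ddot x=x^3+u$ with a noisy position measurement lies exactly at the finite-dimensional limit. Beyond that limit lies the polynomial plant
$$dx_1=x_2\,dt+dw_1,\quad dx_2=x_3\,dt+dw_2,\quad dx_3=(x_1^5+u)\,dt+dw_3,\quad dy=x_1\,dt+dv, \tag{15}$$
for which $5=P_{31}(4/3)$. With the bank (9), this plant almost surely never blows up, and Problem 1 is solved. With any finite-dimensional controller, it blows up with positive probability from every initial state and within every time horizon.

### C. The Optimal Risk

The bound (10) cannot be improved in general, even by a controller that knows the initial state.

**Proposition 1.** Consider the monomial plant $(i,j,P_{ij}(\kappa))$ with $0<\kappa<2$, invertible $\sigma_x$, and constant $\sigma_y=\rho>0$. There is $C$ such that, for every causal controller, every $x_0$, every $t\ge0$ and every $R\ge1$,
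$$\mathbb P\Big\{\zeta\le t+1\text{ or }\sup_{[t,t+1]}|x_1|\ge R\ \Big|\ \mathcal F_t\Big\}\ge e^{-CR^{2-\kappa}}.$$
Here $\zeta$ is the time at which $|x_s|+\int_0^s|u|\,dr$ becomes unbounded.

*Proof.* Conditioning on the past leaves a causal controller and a fixed initial state, so it suffices to treat $t=0$.

Under a reference measure $\mathbb Q$, let $(w,y/\rho)$ be a standard Wiener process, and let $x$ solve the plant equation with $u=\Pi(\cdot,y)$. Let $\tau$ be the minimum of $1$, $\zeta$ and the first time at which $|x_1|\ge R$. Give $y$ the bounded drift $x_1\mathbf 1_{[0,\tau)}$ by Girsanov's theorem. The resulting measure $\mathbb P$ is the closed-loop law up to $\tau$. It remains to bound $\mathbb P\{\tau<1\}$ from below.

Define $x',\tau',\mathbb P'$ in the same way, with $w_s$ replaced by $w_s+sB\sigma_x^{-1}\mathbf e_j$, and put $\vartheta=\tau\wedge\tau'$. Lemma 4, applied at time $\vartheta/2$, shows that a fixed large $B$ forces $\vartheta<1$.

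Here $\omega=j-1+1/\kappa$. Integrating the bound of Lemma 4 a total of $j-1$ times gives
$$0\le d_1(s)\le\min\{2R,\ C(\vartheta-s)^{-1/\kappa}\},\qquad s<\vartheta .$$
Hence $\int_0^\vartheta d_1^2\,ds\le CR^{2-\kappa}$, and Lemma 1(ii) gives
$$\mathbb P'\{\tau=\vartheta\}^2\le e^{CR^{2-\kappa}}\,\mathbb P\{\tau<1\}.$$
The primed closed loop is the unprimed one with a constant drift added to $w$ on $[0,1]$. Lemma 1(ii) therefore also gives
$$\mathbb P'\{\tau'<1\}^2\le e^{C}\,\mathbb P\{\tau<1\}.$$
Since $\vartheta<1$, one of the events $\{\tau=\vartheta\}$ and $\{\tau'<1\}$ has $\mathbb P'$-probability at least $1/2$. The result follows. ∎

Combine this with Theorems 3 and 5. For these plants and a fixed $t>0$, the least achievable risk that $|x_1|$ reaches $R$ during $[t,t+1]$ lies between $e^{-CR^{2-\kappa}}$ and $e^{-cR^{2-\kappa}}$ for large $R$. For (15), holding the output with risk $\delta$ thus requires, and is achieved with, a radius of order $(\log1/\delta)^{3/2}$. Iterating Proposition 1 over successive windows also shows that no controller keeps the output in a bounded set forever with positive probability.

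## V. Conclusion

Under Assumption 1, and for the strict-feedback class, finite-dimensional feedback solves the risk-aware fixed-time problem exactly up to degree one. Up to that degree, a noise-free design needs only one extra filter state per output. For degrees between one and two the problem remains solvable, but no observer of the form (2) can serve for a plant with a silent escape, however it is tuned.

The positive results use unconstrained inputs, and for a prescribed deadline the goal ball must be large enough. The homogeneous classification assumes that all outputs share one weight. Nothing is claimed here about general causal controllers for $\kappa\ge2$. Outputs of unequal weights, and the best risk attainable by finite-dimensional controllers when $\kappa\le1$, remain to be studied.

## Appendix I: Proof of Lemma 2

Shrink $r$ so that $G$ contains the closed ball of radius $r$ around some point $x^*$, and so that the closed $r$-neighborhood of the projection of $K$ lies in $O$. Put $\ell_t=x_0+(x^*-x_0)t/\Delta$. Let $\tau$ be the first time at which $|x_t-\ell_t|=r$ or $|\xi_t-\xi_0|=r$. Up to $\tau\wedge\Delta$, the closed loop stays in a compact set that does not depend on $\Delta\le1$.

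Change the drift of $w$ by
$$\theta_t=\sigma_x(x_t)^{-1}\big(\dot\ell_t-f(x_t,u_t)\big)\mathbf 1_{t<\tau\wedge\Delta},$$
which is bounded for fixed $\Delta$. Under the new measure $\mathbb P'$, and up to $\tau\wedge\Delta$, the process $x-\ell$ is a martingale and $\xi$ is an Itô process. Their coefficients are bounded independently of $\Delta$. Hence $\mathbb P'\{\tau>\Delta\mid\mathcal F_0\}\ge1/2$ for small $\Delta$. Fix such a $\Delta$ and apply Lemma 1(ii), conditionally on $\mathcal F_0$. ∎

## Appendix II: Proof of Lemma 3

Let $I=\{k\ge k_0:2^k\le2(|H|+E)\}$. If $k\ge k_0$ and $k\notin I$, then $|a_k|<2^k$ and $|H|<2^k$, so $\Lambda_k(a_k)=\Lambda_k(H)=0$. If $k\in I$, then $|a_k-H|\le E'$, where $E'=2E+2\mu|H|$.

Each $\Lambda_k$ is nondecreasing, and $\sum_{k\in I}\Lambda_k$ is $1$-Lipschitz. Comparing each $a_k$ with $H\pm E'$ shows that $\sum_{k\ge k_0}\Lambda_k(a_k)$ is within $E'$ of
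$$\sum_{k\ge k_0}\Lambda_k(H)=\operatorname{sgn}(H)\,(|H|-2^{k_0})^+ .$$
This number is within $2^{k_0}$ of $H$. Finally, $|\Lambda_k|\le2^k$, so the terms with $k<k_0$ contribute less than $2^{k_0}$. ∎

## Appendix III: Proof of Lemma 4

The input and the noise cancel in $d$, and $d_k\equiv0$ for $k>i$. Since $\lfloor\cdot\rceil^p$ is increasing and $C^1$, the components $d_1,\dots,d_i$ solve a linear differential equation with nonnegative coefficients, forcing and initial data. They are therefore nonnegative and nondecreasing, and $d_j(t)\ge D+Bt$.

For all real $s$ and all $\delta\ge0$, we have $\lfloor s+\delta\rceil^p-\lfloor s\rceil^p\ge2^{1-p}\delta^p$. Thus $\dot d_i\ge2^{1-p}d_j^p$. Integrating $\nu=i-j+1$ times gives
$$d_j(t+s)\ge d_j(t)+2^{1-p}d_j(t)^p\,s^\nu/\nu!\,,\qquad t+s<\tau .$$
So, as long as the solutions exist, a positive value $d_j(t)$ doubles within time $Cd_j(t)^{-1/\omega}$. These bounds on the successive doubling times form a convergent geometric series. Since $d_j$ is finite on $[0,\tau)$, it follows that $\tau-t\le Cd_j(t)^{-1/\omega}$, which is the upper bound. ∎
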